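# The Minimax Bias of Wasserstein Gradients in Dimension Three and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellemare et al. (2017) showed, using Bernoulli distributions, that the empirical Wasserstein loss has biased gradients and may have the wrong minimum. Their theorem concerns one estimator, and on the line a different estimator reduces the bias of the loss from $m^{-1/2}$ to $m^{-1}$ at batch size $m$. We show that no such repair exists in dimension $d\ge3$. We construct a one-parameter model and a finite family of targets for which the 1-Wasserstein loss is affine in the parameter and varies by $m^{-1/d-o(1)}$. Yet no function of $m$ samples, whatever its variance, has an expectation with the sign of the true gradient for all targets. It follows that the smallest worst-case bias of any estimator of the distance is $m^{-1/d+o(1)}$, the rate of the empirical loss. For the $p$-th power of the $p$-Wasserstein metric we obtain the exponent $\min(p,2)/d$, which is sharp for every $p$ when $d\ge4$. The proof builds a secret sharing scheme that is decoded by a minimum cut, and realizes this cut as a Euclidean transport problem.

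## 1 Introduction

Stochastic gradient descent treats bias and variance very differently. Variance can be averaged away over many steps, while bias determines where the iterates go. Bellemare et al. (2017, Theorem 1) proved that the Wasserstein distance between a model and a batch of $m$ samples is a biased training loss. Its expected gradient can be off by $2e^{-2}$, and its expected value can be minimized at the wrong parameter. They asked whether an unbiased procedure exists. They also conjectured that at fixed $m$ the bias persists for the adversarial procedure of Arjovsky et al. (2017).

Exactly unbiased estimates of the distance are now known not to exist (Bińkowski et al., 2018). This leaves a quantitative question: how small can the bias be made if any function of the batch is allowed? Lower bounds on estimation error do not answer it, because an estimator with large variance may still have a very accurate mean.

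In this paper we determine the exponent of the smallest bias for the 1-Wasserstein metric in every dimension $d\ge3$, and for all $p$-Wasserstein losses in every dimension $d\ge4$. We also extend the biased-gradient and wrong-minimum statements of Bellemare et al. to every gradient estimate and every sample loss.

## 2 Sample Losses and Their Bias

For distributions $P,Q$ on $[0,1]^d$ and $1\le p<\infty$, let
$$w_p^p(P,Q):=\min_\pi\int|x-y|^p\,\pi(dx,dy),$$
where $\pi$ ranges over couplings of $P$ and $Q$ and $|\cdot|$ is the Euclidean norm. Throughout, $\alpha:=\min(p,2)$.

Let $\mathbf X_m=(X_1,\dots,X_m)$ be independent samples from the target $P$, with empirical distribution $\hat P_m$. A *statistic* is any integrable real function of $\mathbf X_m$ and of independent auxiliary randomness. It may use full knowledge of the model, and we restrict neither its variance nor its computational cost. The *minimax bias* of the loss is
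$$\beta_m(d,p):=\inf_{\hat W}\ \sup_{P,Q}\ \big|\mathbb E_P\hat W(\mathbf X_m,Q)-w_p^p(P,Q)\big|,$$
where $\hat W(\cdot,Q)$ is a statistic for each $Q$.

The empirical loss $w_p^p(\hat P_m,Q)$ can be far from optimal in this sense. On the line its bias has order $m^{-1/2}$ when $P=Q$ is a fair coin, and classical polynomial approximation does much better.

**Proposition 1.** $\beta_m(1,1)=O(1/m)$.

One might expect a similar squaring of the rate in every dimension. The next section shows that this does not happen. All proofs are in the appendix.

## 3 Bias in Arbitrary Estimates of the Wasserstein Gradient

We consider mixture models $Q_\theta:=(1-\theta)Q_0+\theta Q_1$, with $\theta\in[0,1]$.

**Theorem 1.** *Let $d\ge3$ and $1\le p<\infty$. There is a constant $C=C(d,p)$ such that for every $m\ge3$ there exist a number*
$$\varepsilon\ \ge\ m^{-\alpha/d-C/\log\log m},\tag{1}$$
*distributions $Q_0,Q_1$, and a finite set $\mathcal P$ of targets, all finitely supported in $[0,1]^d$, with the following properties. Each $P\in\mathcal P$ has an optimal parameter $\theta^*(P)\in\{0,1\}$, and*
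$$w_p^p(P,Q_\theta)=w_p^p(P,Q_{\theta^*(P)})+\varepsilon\,|\theta-\theta^*(P)|\qquad(0\le\theta\le1).\tag{2}$$
*Moreover:*

- ***Full bias of every gradient estimate.*** *For every $\theta\in(0,1)$ and every statistic $\hat g$, there is $P\in\mathcal P$ with*
$$\mathbb E_P[\hat g]\cdot\nabla_\theta w_p^p(P,Q_\theta)\le0 .$$
*In particular, the bias is at least as large as the true gradient.*

- ***Wrong minimum of every sample loss.*** *For every loss $\mathcal L(\mathbf X_m,\theta)$, there is $P\in\mathcal P$ with*
$$\mathbb E_P\,\mathcal L(\mathbf X_m,1-\theta^*(P))\le\mathbb E_P\,\mathcal L(\mathbf X_m,\theta^*(P)).$$
*Thus, over the model $\{Q_0,Q_1\}$, the expected loss has a minimizer whose excess Wasserstein loss is $\varepsilon$.*

- ***Bias of every estimate of the loss.*** *For every $\hat W$, there are $P\in\mathcal P$ and $Q\in\{Q_0,Q_1\}$ with*
$$\big|\mathbb E_P\hat W(\mathbf X_m,Q)-w_p^p(P,Q)\big|\ge\varepsilon/2 .$$

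*When $p=1$, the model can be chosen so that $w_1(Q_\theta,Q_{\theta'})=\varepsilon|\theta-\theta'|$.*

The last statement fixes the scale of the gradient. If we parametrize a model by $w_1$ arc length, then gradients of $w_1$ lie in $[-1,1]$, and the estimate $\hat g=0$ has bias at most $1$. Theorem 1 says that no estimate has smaller worst-case bias, at any point of a segment of length $m^{-1/d-o(1)}$. This includes estimates obtained by fitting a critic to the batch, so it gives the conjecture of Bellemare et al. in dimension $d\ge3$ with the largest possible constant.

The length of the segment is the substance of the result. At a single parameter, a constant bias already follows from the jump in the gradient of $|\theta-\theta^*|$ in the Bernoulli model.

Combining Theorem 1 with known upper bounds determines the exponent.

**Theorem 2.** *If $d\ge\max(3,2\alpha)$, then*
$$\beta_m(d,p)=m^{-\alpha/d+O(1/\log\log m)},$$
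*and the empirical loss attains this rate. This covers $p=1$ for all $d\ge3$, and all $p$ for $d\ge4$.*

The targets in Theorem 1 lie outside the model. This is necessary for the wrong minimum, since a strictly proper loss such as the energy score recovers any target that the model contains.

### Related Bounds in the Literature

Bińkowski et al. (2018) showed that learning a critic from samples introduces bias, and that integral probability metrics have no unbiased estimator. Frongillo et al. (2022) characterized the divergences on a finite set that are expectations of sample losses: they are the polynomial ones. These results give no rate. Fatras et al. (2020), Stanczuk et al. (2021) and Boïté et al. (2026) study the bias or the false minima of specific minibatch losses.

The closest quantitative results concern the risk $\mathbb E|\hat W-w_p^p|$ and its analogue for $w_p$. Niles-Weed and Rigollet (2022) proved a lower bound of order $(m\log m)^{-1/d}$ for estimating $w_p$ when $d>2p$. Manole and Niles-Weed (2024) and Kato and Wang (2026) treat smooth costs and separated distributions. Their subpolynomial factors are better than ours, but they bound a larger quantity. Their arguments use hypotheses whose sample laws are close, and a statistic of unrestricted size can magnify any nonzero difference between two laws. We need the two laws to be equal. Proposition 1 shows that the distinction can change the exponent.

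Azarmehr et al. (2025) prove lower bounds for the earth mover's distance in a different model, where the metric itself must be queried.

## 4 Hiding a Bit in a Transport Problem

We now describe the construction. It first hides a bit from all small sets of coordinates while keeping it visible to a minimum cut. It then turns the cut problem into a transport problem.

### 4.1 Networks and Sharing Schemes

A *network* is a finite directed graph with nonnegative capacities $c_e$, a source $s$, a sink $t$, and disjoint sets $I,O$ of further vertices, called inputs and outputs. A *labelling* is a $\{0,1\}$-valued function $g$ on the vertices with $g(s)=1$ and $g(t)=0$. Its energy on $x\in\{0,1\}^I$ is
$$E_x(g):=\sum_{e=(u,v)}c_e\,(g(u)-g(v))_++\sum_{i\in I}|g(i)-x_i| .$$
The network *sends $x$ to $y\in\{0,1\}^O$ with strength $\lambda$* if, for some number $\kappa(x)$,
$$\min\{E_x(g):g|_O=z\}=\kappa(x)+\lambda\|z-y\|_1\qquad\text{for all }z\in\{0,1\}^O.\tag{3}$$

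For a string $x$, write $\tilde x=(x,1-x)$. A *scheme of length $n$, order $T$ and strength $\lambda$* consists of two distributions $\mu_0,\mu_1$ on $\{0,1\}^n$ and a network, such that:

1. $\mu_0$ and $\mu_1$ have the same marginal on every set of fewer than $T$ coordinates;
2. for every $x$ in the support of $\mu_b$, the network sends $\tilde x$ to $(b,1-b)$ with strength $\lambda$.

The first condition is the bounded indistinguishability of Bogdanov et al. (2016). We need the order and the strength both to be nearly linear in the length.

**Proposition 2.** *There are absolute constants $c\in(0,1)$ and $C$ such that, for all integers $G\ge2$ and $D\ge1$, there is a scheme with*
$$\text{length }B=5^DKG^D,\qquad\text{order }G^D,\qquad\text{strength }c^DB,$$
*where $K\le\exp(CG^3)$. Its network has $O(B)$ vertices, total capacity $O(B^2)$, and no arc between its two outputs.*

The proof starts from a long scheme of arbitrary order whose strength is a constant fraction of its length. That scheme adapts the slabs and nearly orthogonal shifts with which Fischer et al. (2002) built graphs with many large induced matchings. We then use it to hide masks that are shared along an expander, a device familiar from Siegel (2004), and iterate. Bun and Thaler (2017) use a different iteration to reach nearly linear approximate degree for constant-depth circuits.

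### 4.2 From Cuts to Distributions

An expander does not fit into $[0,1]^d$ with short edges. We therefore use Proposition 2 only with $B=m^{o(1)}$, compose the scheme with itself along a tree, and draw the tree in nested cubes. Each level loses only a constant factor of length beyond what volume requires. The cost of drawing the expander, which is polynomial in $B$, is paid once and does not compound across levels.

**Proposition 3.** *Let $d\ge3$, $p\ge1$ and $m\ge3$. There are $\varepsilon,Q_0,Q_1,\mathcal P$ satisfying (1), (2) and the last statement of Theorem 1, and probability measures $\pi_b$ on $\{P\in\mathcal P:\theta^*(P)=b\}$, such that*
$$\sum_P\pi_0(P)\,P^{\otimes m}=\sum_P\pi_1(P)\,P^{\otimes m}.\tag{4}$$

## 5 Conclusion

In dimension three and above, no estimator improves on the worst-case bias of the empirical 1-Wasserstein loss by a power of the batch size. To do better, a method must use more samples, for instance by carrying a critic from batch to batch, or must assume more about the distributions. Our examples depend on $m$ and are far from smooth.

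We have not determined the exponent for $d=2$, where our drawing is unavailable. For $d=3$ and $p>3/2$, Theorem 1 holds but does not match the empirical rate $m^{-1/2}$. We also do not know whether the factor $m^{-C/\log\log m}$ can be removed.

## A Proofs

We use Jackson's theorem in the following form: a 1-Lipschitz function on $[-M,M]$ is within $O(M/k)$, in the uniform norm, of a polynomial of degree at most $k$.

### A.1 Operations on Networks

**Read-out.** Call a vertex $v$ a *hub* with value $y$ and margin $\sigma$ on input $x$ if the least energy with $g(v)=1-y$ exceeds the least energy with $g(v)=y$ by at least $\sigma$. Join $v$ to $k$ new vertices by arcs of capacity $\lambda\le\sigma/k$ in both directions. Whatever the labels of the new vertices, $g(v)=y$ remains optimal. With these vertices as outputs, the network therefore sends $x$ to $(y,\dots,y)$ with strength $\lambda$. An isolated input is a hub with margin $1$, so this operation also copies bits and lowers strengths.

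**Composition.** Networks of equal strength can be run in parallel, sharing only $s$ and $t$. Next, suppose one network sends $x$ to $y$ with strength $\lambda$, and another sends $y$ to $y'$ with strength $\lambda'$. Multiply the capacities of the second by $\lambda$, and identify its inputs with the outputs of the first. Minimizing first over the other vertices of the first network, (3) shows that the result sends $x$ to $y'$ with strength $\lambda\lambda'$.

**Complement.** Reverse all arcs and exchange $s$ and $t$. The substitution $g\mapsto1-g$ shows that the new network sends $1-x$ to $1-y$ with the same strength.

**Boolean gates.** Join $k$ inputs to a vertex $v$ by unit arcs in both directions. The least energy with $g(v)=0$, minus that with $g(v)=1$, is $2\sum_ix_i-k$. So $v$ is a hub of margin $k$ when all inputs agree. Adding an arc $v\to t$ of capacity $k-1$ makes it a hub for AND with margin $1$. Adding an arc $s\to v$ of that capacity instead gives OR. By disjunctive normal form, there is a fixed network of fixed positive strength that sends $\tilde x$ to $(y,1-y)$ for all $x\in\{0,1\}^5$, where $y$ is the parity of $x$.

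### A.2 A Scheme of Linear Strength

**Lemma 1.** *There is an absolute constant $c_0\in(0,1)$ such that for each $G\ge2$ there is a scheme of length $\Delta\le\exp(O(G^3))$, order $G$ and strength $c_0\Delta$. Its network has $O(\Delta)$ vertices and total capacity $O(\Delta^3)$.*

*Proof.* Let $M=100C_1G$ and $r=M^2$, where $C_1$ is an absolute integer fixed below.

**A code.** Let $\mathcal A\subset\{\pm1\}^r$ be a maximal set whose pairwise inner products are at most $r/2$. By Hoeffding's inequality, a given vector has inner product above $r/2$ with at most a fraction $e^{-r/8}$ of the cube. Hence $|\mathcal A|\ge e^{r/8}$.

Polynomials of degree at most $r/100$ on the cube form a space of dimension at most $(100e)^{r/100}<e^{r/8}$. Some nonzero signed measure on $\mathcal A$ therefore annihilates all of them. Its normalized positive and negative parts are distributions $\nu_0,\nu_1$ that have disjoint supports $\mathcal A_0,\mathcal A_1$ and agree on these polynomials.

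**A nearly shift-invariant measure.** Put $\psi(j)=(M-|j|)_+$ and $W(z)=\prod_{i=1}^r\psi(z_i)^2$ for $z\in\mathbb Z^r$. Let $\gamma$ be the probability measure proportional to $W$. Since
$$\sum_j\psi(j)^2=\frac{M(2r+1)}3,\qquad\sum_j(\psi(j+1)-\psi(j))^2=2M,$$
every $a\in\{\pm1\}^r$ satisfies
$$\sum_z\sqrt{\gamma(z)\gamma(z+a)}=\Big(1-\frac3{2r+1}\Big)^r\ge e^{-2}.$$
By Cauchy–Schwarz, $\omega_a(z):=\min(\gamma(z),\gamma(z+a))$ has total mass at least $e^{-4}/2$.

Let $u_a(z)=\langle a,z\rangle/r$. On the support of $\gamma$ we have $|u_a|\le M$. Also $\mathbb E_\gamma u_a^2\le1$, so $\omega_a\{|u_a|\le15\}\ge e^{-4}/2-1/225$. Dividing $[-15,15]$ into $240$ intervals, we find $\tau$ with
$$\omega_a\{\tau-\tfrac18\le u_a\le\tau\}\ge c_1:=10^{-5}.\tag{5}$$
The measure $\gamma$ is invariant under sign changes of coordinates, so the same $\tau$ works for all $a$.

**Two polynomials.** Let $\eta=c_1/8$. For a large enough absolute $C_1$, there are polynomials $\varphi_L,\varphi_R$ of degree at most $C_1M$ that map $[-M,M]$ into $[0,1]$ and satisfy, on that interval,
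$$\varphi_L\ge1-\eta\ \text{ for }u\le\tau,\qquad\varphi_L\le\eta\ \text{ for }u\ge\tau+\tfrac18,$$
$$\varphi_R\le\eta\ \text{ for }u\le\tau+\tfrac34,\qquad\varphi_R\ge1-\eta\ \text{ for }u\ge\tau+\tfrac78.$$
To obtain them, approximate 8-Lipschitz ramps between the levels $\eta/2$ and $1-\eta/2$ within $\eta/4$ by Jackson's theorem. Then write the approximants in the variable $ru\in[-M^3,M^3]$ and round their coefficients to multiples of $1/k$. An integer $k=\exp(O(M\log M))$ makes the rounding error at most $\eta/4$. After rounding, $k\varphi_L(u_a(z))$ and $k\varphi_R(u_a(z))$ are integers.

**The distributions.** For each $z$ in the support of $\gamma$, create a left group and a right group of $kW(z)$ bits each. The total length is
$$\Delta=2k\sum_zW(z)=\exp(O(M^2\log M)).$$
To sample from $\mu_b$, draw $a\sim\nu_b$. Independently in each group, declare a uniformly random subset *active*, of relative size exactly $\varphi_L(u_a(z))$ on the left and $\varphi_R(u_a(z))$ on the right. A left bit is $1$ exactly when it is active. A right bit is $0$ exactly when it is active.

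The probability that $j$ given bits of a group are all active is a polynomial of degree $j$ in the number of active bits. Given $a$, a product of fewer than $G$ bits therefore has an expectation that is a polynomial in $a$ of degree at most $GC_1M=r/100$. Hence $\mu_0$ and $\mu_1$ agree on every set of fewer than $G$ coordinates.

**The network.** Create vertices $z_L,z_R$ for each $z$ in the support of $\gamma$, and a vertex $v$. Add a unit arc from each left bit to its $z_L$, and from $z_R$ to each of its right bits. Add arcs of capacity $\Delta$ from each $z_L$ to $v$, and from $z_L$ to $(z+a')_R$ for each $a'\in\mathcal A_0$ for which that vertex exists.

Give $z_L$ and $z_R$ weights equal to their numbers of active bits. After minimizing over the input labels, $z_L$ costs its weight if labelled $0$, and $z_R$ costs its weight if labelled $1$. The total left weight $\Sigma\le\Delta$ does not depend on $a$, by symmetry. Labelling all $z_L,z_R$ by $0$ costs $\Sigma$, so cutting an arc of capacity $\Delta$ never helps.

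With $g(v)=0$, the least energy is thus $\Sigma$. With $g(v)=1$, it is the least weight $\mathrm{VC}(a)$ of a vertex cover of the bipartite graph formed by the arcs $z_L\to(z+a')_R$.

If $a\in\mathcal A_0$, the arcs $z_L\to(z+a)_R$ with $z$ in the slab (5) form a matching. Since $u_a(z+a)=u_a(z)+1$, we get
$$\mathrm{VC}(a)\ge(1-\eta)c_1\Delta/2\ge3c_1\Delta/8 .$$
If $a\in\mathcal A_1$, then $u_a$ increases by at most $1/2$ along every arc of the bipartite graph. So $\{z_L:u_a(z)\ge\tau+\frac18\}\cup\{z_R:u_a(z)\le\tau+\frac34\}$ is a cover, and
$$\mathrm{VC}(a)\le\eta\Delta=c_1\Delta/8 .$$

Finally add an arc $v\to t$ of capacity $\Sigma-c_1\Delta/4$. This is positive because $\Sigma\ge\mathrm{VC}(a)$ for $a\in\mathcal A_0$. The vertex $v$ is now a hub with value $b$ and margin $c_1\Delta/8$. Read it out, and run the complementary network on $1-x$ in parallel. This proves the lemma with $c_0=c_1/8$. ∎

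### A.3 Amplifying the Order

**Lemma 2.** *Let $K=10^6\Delta^3$ and let $N$ be a multiple of $\Delta$. There are four partitions of $\{1,\dots,N\}$ into classes of size $\Delta$ with the following property. For every nonempty set $S$ with $|S|\le N/K$, more than $|S|$ of the $4N/\Delta$ classes contain exactly one element of $S$.*

*Proof.* Choose the partitions independently and uniformly. Fix $S$ of size $j$, and expose its $4j$ class memberships in turn. Each falls in a previously seen class with conditional probability at most $j\Delta/(N-j)\le2j\Delta/N$. The probability that some $S$ of size $j$ has at least $3j/2$ such repeats is at most
$$(eN/j)^j\,2^{4j}\,(2j\Delta/N)^{3j/2}\le\big(124\sqrt{\Delta^3j/N}\big)^j\le3^{-j}.$$
These bounds sum to less than $1$. So for some choice of partitions, every such $S$ meets more than $5j/2$ classes. The number of classes it meets exactly once then exceeds $2(5j/2)-4j=j$. ∎

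*Proof (Proposition 2).* Take $\Delta$ from Lemma 1 and $K$ from Lemma 2. We define a random encoding of $y\in\{0,1\}^N$ by $5N$ bits. Give each class of Lemma 2 an independent uniform bit, its *mask*. The encoding consists of:

- for each $j$, the sum modulo $2$ of $y_j$ and the masks of its four classes;
- for each class, a block of $\Delta$ bits that shares its mask by the scheme of Lemma 1, drawn independently given the masks.

**Privacy of one step.** We claim that the law of any $h\le N/K$ encoded bits depends only on a fixed set of at most $h/G$ coordinates of $y$.

Let $U$ be the set of classes whose blocks contain at least $G$ observed bits, so that $|U|\le h/G$. The observations from any other block have a law that does not depend on its mask. They are independent of everything else and can be discarded.

Let $S$ index the observed masked bits. If $|S|>|U|$, Lemma 2 gives a class outside $U$ that contains exactly one $j\in S$. Its mask enters no other remaining observation. The $j$-th masked bit is therefore uniform and independent of the rest, and we discard it. Repeating this leaves $|S|\le|U|$, which proves the claim.

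**Decoding one step.** Decode each mask and its complement by Lemma 1, and make $\Delta$ copies of each, with overall strength $c_0$. Copy each masked bit and its complement with strength $c_0$. Then apply $N$ parity networks in parallel. The result sends any encoding of $y$, together with its complement, to $\tilde y$ with an absolute strength $c_2\in(0,1)$. It has $O(N)$ vertices and total capacity $O(N\Delta^2)$.

**Iteration.** Start from $N_0=KG^D$ copies of $b$ and encode $D$ times, reaching length $B=5^DN_0$. Every message has length at least $N_0$, so the claim applies at each step to sets of fewer than $G^D$ bits. The law of such a set of final bits depends on fewer than one coordinate of the initial message, and so does not depend on $b$.

Composing the decoders recovers the initial message and its complement with strength $c_2^D$. Merge the $N_0$ copies of $b$ in a hub and read it out, and do the same for $1-b$. The overall strength is $c_2^DN_0=(c_2/5)^DB$. There are $O(B)$ vertices, the total capacity is $O(B\Delta^2)=O(B^2)$, and the two outputs are not adjacent. ∎

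### A.4 Drawing the Network

In the rest of the construction, implicit constants depend only on $d$ and $p$. Fix a scheme from Proposition 2. Call its network the *gate*, and write $q$ for its number of vertices, $T=G^D$ for its order and $\lambda=c^DB$ for its strength.

**The tree.** Share $b$ into $B$ bits, share each of those independently into $B$ bits, and continue for $L$ levels. This gives distributions $\mu_0,\mu_1$ on $n=B^L$ bits.

They agree on every set of fewer than $T^L$ bits. Indeed, fewer than $T$ subtrees of the root contain $T^{L-1}$ or more of the observed bits. By induction, the observations in each other subtree have a law that does not depend on the bit shared there. The remaining observations depend on fewer than $T$ shares of $b$.

Composing copies of the gate along the tree decodes $b$ with strength
$$\Lambda:=\lambda^L=c^{DL}n.$$
Call the two final outputs $o,\bar o$. For each of the $2n$ inputs $i$, add an arc $s\to i$ of capacity $2\tilde x_i$ and an arc $i\to t$ of capacity $1$. Together they contribute $|g(i)-\tilde x_i|+\tilde x_i$ to a cut. Add also arcs $t\to o$ and $t\to\bar o$ of capacity $\Lambda$, which are never cut. Call this network $\mathcal N_x$.

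Its total capacity $F$ does not depend on $x$. The $B^{L-1-j}$ gates at height $j$ are scaled by $\lambda^j\le B^j$, so
$$2\Lambda\le F=O(LBn).\tag{6}$$

Now temporarily add arcs $o\to t$ and $\bar o\to t$, of capacities $\theta\Lambda$ and $(1-\theta)\Lambda$. For $x$ in the support of $\mu_b$, (3) shows that the minimum cut has value
$$\Phi=\kappa(x)+n+\Lambda-\Lambda|\theta-b|.\tag{7}$$
Cutting around $s$ shows that $\Phi\le F$.

By the max-flow min-cut theorem, there is a flow of value $\Phi$ that uses no arc out of $t$. Delete each temporary arc, and send its unused capacity along the added arc in the opposite direction. This gives a flow in $\mathcal N_x$ that respects capacities and has net inflows
$$-\Phi\ \text{at }s,\qquad\Phi-\Lambda\ \text{at }t,\qquad\theta\Lambda\ \text{at }o,\qquad(1-\theta)\Lambda\ \text{at }\bar o,\tag{8}$$
and zero elsewhere.

**One gate.** Number the vertices of the gate $1,\dots,q$. Put
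$$J=2q+1,\qquad R=2\lceil B^{1/d}\rceil+1,\qquad A=RJ.$$
In $[0,A]^d$ choose $B$ distinct *small cubes*, each a product of intervals of the form $[(2j-1)J,2jJ]$.

The *terminals* of a cube with lowest corner $v$ and side $\sigma$ are $v$, $v+\sigma e_1$, $v+\sigma e_2$ and $v+\sigma e_3$. Assign the terminals of $[0,A]^d$, in this order, to $s$, the two outputs of the gate, and $t$. Assign those of the $j$-th small cube to $s$, the inputs for the $j$-th bit and its complement, and $t$.

**Lemma 3.** *If $d\ge3$, the grid $\{0,\dots,A\}^d$ contains disjoint connected sets $\Gamma_1,\dots,\Gamma_q$ such that $\Gamma_i$ contains the terminals assigned to $i$, the sets meet the small cubes only in terminals, and every two of them are joined by a grid edge.*

*Proof.* Let $Y_i$ be the set of integers in $[0,A]$ congruent to $i$ or $J-i$ modulo $2J$. These sets are pairwise disjoint and avoid all intervals $[(2j-1)J,2jJ]$. Let $S_i$ consist of the grid points with at least $d-1$ coordinates in $Y_i$. It is the union of the axis-parallel lines through $Y_i^d$, so it is connected, and it avoids the small cubes. The $S_i$ are disjoint because $2(d-1)>d$.

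Join each terminal assigned to $i$ to $S_i$ by a staircase. Move coordinates $1,\dots,d$ in turn by $i$ steps, upwards from an even multiple of $J$ and downwards from an odd one. After its first step the staircase is outside the small cubes. Each of its points has at most one coordinate outside $Y_i\cup J\mathbb Z$, so it avoids $S_{i'}$ for $i'\ne i$. Distinct staircases are disjoint because $J>2q$.

For $i<i'$, join $(i',i,i,\dots,i)\in S_i$ to $(i',i,i',\dots,i')\in S_{i'}$ by raising coordinates $3,\dots,d$ in turn. These paths lie in $[1,q]^d$ and are distinguished by their first two coordinates. Their interior points lie in no $S_j$. They also lie on no staircase, since every staircase point is in some $S_j$ or has a coordinate in $J\mathbb Z$.

Let $\Gamma_i$ consist of $S_i$, its staircases, and the interiors of its paths to larger indices. ∎

We call the last edge of the path for $i<i'$ their *contact edge*. We call grid edges with both ends in the same $\Gamma_i$ *wires*.

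**The whole tree.** Scale this picture to $[0,1]^d$ and use it for the root gate. Draw the child gates in the small cubes, recursively. A cube of depth $j$ has side $R^{-j}$ and mesh $\ell_j=R^{-j}/A$. Cubes of equal depth are disjoint, and a child's drawing meets its parent's only at terminals assigned to the same vertex of $\mathcal N_x$.

Place each arc of a gate on the corresponding contact edge, with its direction and capacity. The added arcs $i\to t$ belong to the lowest gates, and the arcs $t\to o$ and $t\to\bar o$ belong to the root.

A cube of depth $L$ corresponds to one bit $x_i$. In its own grid coordinates, draw straight wires from $e_1$ to $Ae_1$ and from $e_2$ to $Ae_2$. Place the arcs of capacities $2x_i$ and $2(1-x_i)$ on $0\to e_1$ and $0\to e_2$, which we also call contact edges. These two arcs have the same tail.

Give every wire in a cube $X$ arcs in both directions of capacity $C_X$, defined as the total capacity of the arcs of $\mathcal N_x$ placed in $X$ and its descendants. This number does not depend on $x$. At each depth the $C_X$ sum to at most $F$. The total capacity of the drawing is therefore
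$$O(LA^dF).\tag{9}$$

Call the points of the drawing *sites*. Each site represents one vertex of $\mathcal N_x$. For each vertex, choose a base site in the highest cube in which it occurs. For $s,t$ choose the ends $s^*,t^*$ of their contact edge in the root. For $o,\bar o$ choose the root terminals $o^*=e_1$ and $\bar o^*=e_2$.

The flow (8) lifts to the drawing. For an arc placed in $X$, route its flow from the base site of its tail, across its contact edge, to the base site of its head. Use simple paths of wires in $X$ and its ancestors. A wire in a cube $X'$ is used only for arcs placed in $X'$ or its descendants, and at most once for each, so its load is at most $C_{X'}$. The lifted flow has the net inflows (8) at $s^*,t^*,o^*,\bar o^*$, and zero at all other sites.

**Lemma 4.** *Let $uv$ be a wire or contact edge with midpoint $\xi$. Every site $y\ne u,v$ satisfies $|y-\xi|\ge(1+R^{-2})|u-v|/2$.*

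*Proof.* Let the edge have depth $j$. If $y\in\ell_j\mathbb Z^d$, then $|y-\xi|\ge\sqrt5\,\ell_j/2$. Otherwise $y$ lies in a cube $Y$ of depth $j+1$, whose corners are in $\ell_j\mathbb Z^d$. If $Y$ contains neither $u$ nor $v$, its distance from $\xi$ is at least $\ell_j$.

In the remaining case $Y$ contains exactly one endpoint, say $u$. This is a terminal of $Y$ and is the point of $Y$ nearest to $\xi$. Also $|y-u|\ge\ell_{j+1}$, because $y$ lies either on the mesh of $Y$ or in one of its small cubes. By convexity of $Y$,
$$|y-\xi|^2\ge\ell_j^2/4+\ell_{j+1}^2=(1+4R^{-2})\,\ell_j^2/4,$$
and $1+4R^{-2}\ge(1+R^{-2})^2$. ∎

### A.5 The Transport Problem

Put $\zeta=R^{-2}/100$ and $V=\zeta(\ell_L/2)^\alpha$. We first work with a cost $k(\xi-y)$, where $k$ is any continuous function satisfying
$$\big|k(z)-|z|^\alpha\big|\le\zeta|z|^\alpha\qquad(|z|\le\sqrt d).\tag{10}$$

**Lemma 5.** *For each wire or contact edge $uv$ and each $\sigma\in\{0,V\}$, there is $\xi\in[u,v]$ such that $k(\xi-v)-k(\xi-u)=\sigma$, and $k(\xi-y)-k(\xi-u)\ge V$ for all other sites $y$.*

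*Proof.* Rescale lengths so that $|u-v|=2$, and rescale costs by the $\alpha$-th power of the same factor. Then (10) is preserved and $V\le\zeta$. The intermediate value theorem gives a point $\xi$ with the required difference.

Write $|\xi-u|=1-h$ and $|\xi-v|=1+h$. Since $1\le\alpha\le2$,
$$2|h|\le|(1+h)^\alpha-(1-h)^\alpha|\le\sigma+4\zeta,$$
so $|h|\le3\zeta$. Hence $k(\xi-u)\le(1+\zeta)(1+3\zeta)^2\le1+8\zeta$. By Lemma 4, $k(\xi-y)\ge(1-\zeta)(1+97\zeta)\ge1+95\zeta$. ∎

*Proof (Proposition 3).* We adapt the classical reduction of capacitated flow to transportation (Ford and Fulkerson, 1962). For each drawn arc $e=(u,v)$, let $\xi_e$ be given by Lemma 5 with $\sigma=0$. Let $\xi_*$ be given by the lemma for $(u,v)=(s^*,t^*)$ and $\sigma=V$. With sums over drawn arcs and $Z=F+\sum_ec_e$, define
$$ZP_x=\sum_ec_e\,\delta_{\xi_e}+F\delta_{\xi_*},$$
$$ZQ_\theta=\sum_{e=(u,v)}c_e\,\delta_u+(F-\Lambda)\delta_{t^*}+\theta\Lambda\,\delta_{o^*}+(1-\theta)\Lambda\,\delta_{\bar o^*}.$$
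The arcs whose capacities depend on $x$ come in pairs with a common tail and total capacity $2$. So $Z$ and $Q_\theta$ do not depend on $x$, and $P_x$ is affine in $x$.

**The optimal cost.** Fix $x$ in the support of $\mu_b$. From each cost out of $\xi_e$ subtract the cost to the tail of $e$, and from each cost out of $\xi_*$ subtract the cost to $s^*$. This changes the total by an amount independent of $\theta$ and of the coupling. The reduced cost from $\xi_e$ is $0$ to both ends of $e$. From $\xi_*$ it is $0$ to $s^*$ and $V$ to $t^*$. All other reduced costs are at least $V$.

We claim that the least reduced cost between $ZP_x$ and $ZQ_\theta$ is $V(F-\Phi)$.

For the upper bound, let $f$ be the lifted flow. From $\xi_e$ send $f_e$ to the head of $e$ and $c_e-f_e$ to its tail. From $\xi_*$ send $\Phi$ to $s^*$ and $F-\Phi$ to $t^*$. By (8), the second marginal is $ZQ_\theta$. The reduced cost is $V(F-\Phi)$.

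For the lower bound, take a labelling $g$ attaining (7), and give each site the label of the vertex it represents. No wire is cut. Assign the potential $V(1-g(y))$ to each site $y$, the potential $0$ to $\xi_*$, and the potential $-V\max(1-g(u),1-g(v))$ to $\xi_{(u,v)}$. For every atom and site, the two potentials sum to at most the reduced cost. Every coupling therefore has reduced cost at least
$$V\Big[F-\sum_{e=(u,v)}c_e(g(u)-g(v))_+-\theta\Lambda g(o)-(1-\theta)\Lambda g(\bar o)\Big]=V(F-\Phi).$$

By (7), the optimal $k$-cost between $P_x$ and $Q_\theta$ is thus
$$\kappa'(x)+\frac{V\Lambda}Z\,|\theta-b|\tag{11}$$
for some $\kappa'(x)$ independent of $\theta$.

**The cost $|x-y|^p$.** For $p\le2$, take $k(z)=|z|^p$. Then (11) is (2), with $\varepsilon=V\Lambda/Z$.

For $p>2$ we translate one distribution to make the cost locally quadratic, as in the risk bounds of Manole and Niles-Weed (2024) and Kato and Wang (2026). Taylor expansion gives
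$$\Psi(z):=|e_3+z|^p-1-pz_3=\tfrac p2\big(|z|^2+(p-2)z_3^2\big)+O(|z|^3).$$
Choose a diagonal matrix $H$ with diagonal entries in $(0,1]$ such that $\Psi(Hz)=|z|^2+O(|z|^3)$. If $\rho$ is a small enough constant multiple of $\zeta$, then $k(z)=\rho^{-2}\Psi(\rho Hz)$ satisfies (10).

Move each atom $\xi$ of $P_x$ to $(e_3+\rho H\xi)/2$, and each site $y$ to $\rho Hy/2$. All points stay in $[0,1]^d$, and the $p$-th power of their distance is
$$2^{-p}\big[1+p\rho(H\xi)_3-p\rho(Hy)_3+\rho^2k(\xi-y)\big].$$
The integral of the linear terms does not depend on the coupling. It does not depend on $\theta$ either, since $o^*$ and $\bar o^*$ have the same third coordinate. So (2) holds with $\varepsilon=2^{-p}\rho^2V\Lambda/Z$.

**The speed of the model for $p=1$.** The root contact edge $uv$ between $o$ and $\bar o$ carries no arc. Redefine $o^*,\bar o^*$ as two new sites on this edge, at distance $V$ from each other and symmetric about its midpoint, with $o^*$ nearer to the site $u$ that represents $o$. Add wires $uo^*$ and $v\bar o^*$ of capacity $F$, with atoms at their midpoints.

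We check that the reduced costs keep their properties, using $V\le\ell_0/200$.

- A new atom has reduced cost exactly $V$ to the farther new site, and at least $\ell_0/2$ to all other sites outside its own edge.
- An old atom in the root is within $V/2$ of the midpoint of another root edge, and that midpoint is at least $\ell_0/\sqrt2$ from the midpoint of $uv$. Its reduced cost to a new site is at least $\ell_0/\sqrt2-V-\ell_0/2\ge V$.
- A deeper atom is at distance at least $\ell_0$ from the new sites, and at most $\ell_0/6$ from its own.

The proof of (11) is therefore unchanged. Since $Q_\theta-Q_{\theta'}=(\theta-\theta')(\Lambda/Z)(\delta_{o^*}-\delta_{\bar o^*})$, we now have $w_1(Q_\theta,Q_{\theta'})=\varepsilon|\theta-\theta'|$.

**Parameters.** We may assume that $m$ is large, since (4) passes to smaller batches and $C$ can be increased. Put $\Xi=\log m/\log\log m$ and
$$G=\lceil(\log m)^{1/4}\rceil,\qquad D=\lceil\log m/(\log\log m)^2\rceil.$$
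Let $L$ be the least integer with $T^L>m$. Then $L=O(\log\log m)$, and each of $DL$, $L\log K$, $\log B$ and $\log A$ is $O(\Xi)$. Consequently
$$n=(5^DK)^LT^L\le me^{O(\Xi)},\qquad\Lambda\ge ne^{-O(\Xi)},\qquad Z\le ne^{O(\Xi)},$$
where the last bound uses (6) and (9). Since $R\le5B^{1/d}$,
$$\ell_L\ge5^{-L}n^{-1/d}/A\ge m^{-1/d}e^{-O(\Xi)}.$$
Also $\zeta$ and $\rho$ are at least $e^{-O(\Xi)}$. In all cases $\varepsilon\ge m^{-\alpha/d}e^{-O(\Xi)}$, which is (1).

**Equality of the sample laws.** Let $\pi_b$ be the law of $P_x$ for $x\sim\mu_b$, and let $\mathcal P$ be the union of the two supports. The probability of any event under $P_x^{\otimes m}$ is a polynomial in $x$ of degree at most $m<T^L$. Its mean is the same under $\mu_0$ and $\mu_1$, which proves (4). ∎

### A.6 Bias Bounds

*Proof (Theorem 1).* Take the distributions of Proposition 3. For any statistic $S$, (4) shows that $\mathbb E_PS$ has the same average under $\pi_0$ as under $\pi_1$. If this average is at most $0$, some $P$ with $\theta^*(P)=0$ has $\mathbb E_PS\le0$. Otherwise some $P$ with $\theta^*(P)=1$ has $\mathbb E_PS>0$. By (2), the gradient is $\varepsilon$ in the first case and $-\varepsilon$ in the second.

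Taking $S=\hat g$ proves the first claim. Taking $S=\mathcal L(\mathbf X_m,1)-\mathcal L(\mathbf X_m,0)$ proves the second. Finally, for $S=\hat W(\mathbf X_m,Q_1)-\hat W(\mathbf X_m,Q_0)$, the mean $\mathbb E_PS$ differs from $w_p^p(P,Q_1)-w_p^p(P,Q_0)$ by at least $\varepsilon$. One of the two estimates therefore has bias at least $\varepsilon/2$. ∎

*Proof (Theorem 2).* The lower bound is Theorem 1. The upper bound is known, and we recall its derivation. Theorem 2.2 of Hundrieser et al. (2022) concerns a continuous cost $c$ normalized to $[0,1]$. It assumes that the $c$-concave potentials bounded by $1$, with $c$-transforms bounded by $1$, have uniform metric entropy $O(h^{-k})$ at scale $h$. The conclusion is that, uniformly in $P$ and $Q$, the empirical transport cost has mean absolute error $O(m^{-1/k})$ if $k>2$, and $O(m^{-1/2}\log m)$ if $k=2$.

Uniformly bounded, uniformly Lipschitz concave functions on $[0,1]^d$ have entropy $O(h^{-d/2})$ (Bronshtein, 1976). For $p\ge2$ the potentials are uniformly Lipschitz and semiconcave, so we may take $k=d/2$.

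For $p<2$, replacing $|z|^p$ by $(|z|^2+\sigma^2)^{p/2}$ moves each potential by at most $\sigma^p$. The new potentials are $O(1)$-Lipschitz and $O(\sigma^{p-2})$-semiconcave, so their entropy at scale $\sigma^p$ is $O(\sigma^{-d})$. Hence we may take $k=d/p$. In both cases $k=d/\alpha\ge2$, and the bias is $O(m^{-\alpha/d}\log m)$. ∎

*Proof (Proposition 1).* On the line, $w_1(P,Q)=\int_0^1|F_P(x)-F_Q(x)|\,dx$, where $F_P,F_Q$ are the distribution functions. By Jackson's theorem, some polynomial $\sum_{j\le m}a_ju^j$ is within $O(1/m)$ of $|u|$ on $[-1,1]$. The statistic
$$\int_0^1\sum_{j\le m}a_j\prod_{i\le j}\big(\mathbb I[X_i\le x]-F_Q(x)\big)\,dx$$
has expectation $\int_0^1\sum_ja_j(F_P(x)-F_Q(x))^j\,dx$, and so has bias $O(1/m)$. ∎
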